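\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\def\trans{^{\rm T}}
\def\wh{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
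\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Statistical Guarantee for\\
Transductive Matrix Completion with Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transductive matrix completion with calibration recovers an incomplete feature matrix together with the parameters of several incomplete response matrices. Wang, Zhang, Mao and Wang gave a Frobenius error bound for this method under exponential family noise and non-uniform sampling. In this paper, we give a short, self-contained proof of that bound. We subtract a multiple of the nuclear norm inside the supremum that measures the sampling error, after which Markov's inequality suffices. No cone condition, peeling, truncation or concentration inequality for empirical processes is needed. Like the original proof, ours uses an entrywise bound on the estimator. The original statement omits this condition, and we show by an explicit example that the statement is false without it.
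\end{abstract}

\section{Introduction}

In multi-task learning, several kinds of responses, such as binary labels, counts and ratings, are recorded for the same instances. Both the responses and the features may be largely missing. Goldberg et al.\ (2010) \cite{goldberg} placed features and labels side by side and completed them as one low-rank matrix. Alaya and Klopp (2019) \cite{alaya} analyzed the joint completion of matrices drawn from different exponential families. Wang et al.\ (2023) \cite{wang} combined these ideas with known linear summaries of the features, in a method called \textit{Transductive Matrix Completion with Calibration} (TMCC). Their main result \cite[Theorem 2]{wang} bounds its statistical error.

The proof in \cite{wang} takes three lemmas and its final argument from \cite{alaya}, and follows the approach developed in \cite{negahban,klopp14,klopp15}. In that approach, the error is first shown to lie in a cone of nearly low-rank matrices. Small errors are treated separately, and the rest of the cone is peeled into shells. On each shell, the sampling error is bounded by symmetrization, contraction and Talagrand's concentration inequality, and a union bound joins the shells. A variant peels according to the entrywise and nuclear norms \cite[Chapter 10]{wainwright}, \cite{liu}. Recent analyses of related models also use peeling \cite{agarwal,fouda,wangwong}.

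In this paper, we replace these steps by one homogeneous inequality. Let $r_{ij}$ be the observation indicators and $\pi_{ij}$ their means. With high probability,
\begin{equation}\label{sampling}
 \sum_{i,j}(\pi_{ij}-r_{ij})\,t_{ij}^2\le 4\Lambda\norm{\bT}_\infty\norm{\bT}_\star
 \quad\text{for every matrix }\bT=(t_{ij}),
\end{equation}
where $\Lambda$ is a high-probability bound for the operator norm of the centered sampling matrix. To prove it, we maximize the left side minus $2\Lambda\norm{\bT}_\star$ over the unit cube. After symmetrization and contraction, the maximum is \emph{exactly zero} unless an operator norm exceeds $\Lambda$. Its expectation is thus so small that Markov's inequality finishes the argument. The right side of \eqref{sampling} is then absorbed by the nuclear norm penalty, so no cone is required.

The tools are not new. Bounds of the form \eqref{sampling}, with an additional remainder, are obtained by peeling in \cite{wainwright,liu}. The contraction principle is due to Ledoux and Talagrand \cite{ledoux}, and we use the coordinatewise argument of Meir and Zhang \cite{meir}, which allows an additive term. Liang et al.\ \cite{liang} used a quadratic offset inside a supremum in place of localization. Our operator norm estimate is the moment comparison of Bandeira and van Handel \cite{bandeira}, which we write out for sub-exponential entries. Mirsky's inequality was applied to low-rank recovery in \cite{oymak}. Our contributions are the direct proof of \eqref{sampling}, the resulting proof of the TMCC bound, and the example in Section~\ref{sec:example}. Beyond elementary inequalities, we quote only Mirsky's inequality and the standard net bound for an operator norm.

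\textit{Notations}. For a matrix $\bS=(s_{ij})$, we write $\sigma_1(\bS)\ge\sigma_2(\bS)\ge\cdots$ for its singular values and $\sigma_{\min}(\bS)$ for the last one. The operator, Frobenius and nuclear norms are $\norm{\bS}$, $\norm{\bS}_F$ and $\norm{\bS}_\star$. Further, $\norm{\bS}_\infty=\max_{i,j}|s_{ij}|$ and $\langle\bS,\bT\rangle=\tr(\bS\trans\bT)$. The symbols $\vee$, $\wedge$ and $\otimes$ stand for the maximum, the minimum and the Kronecker product.

\section{Model and Estimator}

We recall the model of \cite{wang}, with one index for all columns. The unknown matrix is $\bM_\star=[\bX_\star,\bZ_\star]=(m_{\star,ij})\in\mathbb{R}^{n\times D}$. Its first $d$ columns are the true features and the others are the natural parameters of the responses, where $1\le d<D$. The complete data are $[\bX,\bY]=(o_{ij})$. For $j\le d$, we have $o_{ij}=m_{\star,ij}+\epsilon_{ij}$ with $\E\epsilon_{ij}=0$, and we put $g_j(z)=z^2/2$. For $j>d$, the entry $o_{ij}$ has density $h_j(y)\exp\{y\,m_{\star,ij}-g_j(m_{\star,ij})\}$, where $g_j$ is the log-partition function of the exponential family of column $j$.

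The entry $o_{ij}$ is observed when $r_{ij}=1$, where $r_{ij}$ is Bernoulli with mean $\pi_{ij}$. As in \cite{alaya}, all the variables $o_{ij}$ and $r_{ij}$ are independent. The calibration information consists of known matrices $\bA$ and $\bB$ with $\bA\bX_\star=\bB$. Up to an additive constant, the TMCC objective at $\bM^\dagger=[\bX^\dagger,\bZ^\dagger]=(m^\dagger_{ij})$ is
\[
 \mathcal{L}(\bM^\dagger)=\frac1{nD}\sum_{i,j}r_{ij}\bigl\{g_j(m^\dagger_{ij})-o_{ij}m^\dagger_{ij}\bigr\}
 +\tau_1\norm{\bA\bX^\dagger-\bB}_F^2+\tau_2\norm{\bM^\dagger}_\star .
\]

Let $\alpha$ bound the entries of $\bM_\star$. We study any $\wh\bM=[\wh\bX,\wh\bZ]$ such that
\begin{equation}\label{estimator}
 \norm{\wh\bM}_\infty\le\alpha\qquad\text{and}\qquad \mathcal{L}(\wh\bM)\le\mathcal{L}(\bM_\star).
\end{equation}
This covers every minimizer of $\mathcal{L}$ over the box $\norm{\bM^\dagger}_\infty\le\alpha$, and every unconstrained minimizer that lies in the box.

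The estimator is displayed in \cite{wang} as a minimizer over all of $\mathbb{R}^{n\times D}$. However, the proof there applies its Lemmas 1 and 5 to $\wh\bM$, and both assume membership in the box. The box is also part of the definition of the estimator in \cite{alaya}. We therefore read the theorem of \cite{wang} with this condition. Theorem~\ref{T2} below shows that it cannot be dropped.

\section{Theoretical Guarantee}

The following are Assumptions 1--4 of \cite{wang} in the present notation. All constants in them are positive.

\begin{assumption}\label{A1}
Every $\pi_{ij}$ is at least $p_{\min}$, and every row sum and column sum of $(\pi_{ij})$ is at most $\gamma$.
\end{assumption}
\begin{assumption}\label{A2}
$\norm{\bM_\star}_\infty\le\alpha$.
\end{assumption}
\begin{assumption}\label{A3}
$L_\alpha\le g_j''(z)\le U_\alpha$ whenever $j>d$ and $|z|\le\alpha+\delta$.
\end{assumption}
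\begin{assumption}\label{A4}
$\E\exp(t\epsilon_{ij})\le\exp(t^2\zeta/2)$ whenever $j\le d$ and $t\in\mathbb{R}$.
\end{assumption}

Put $\tilde L_\alpha=L_\alpha\wedge1$, $\tilde U_\alpha=U_\alpha\vee\zeta\vee1$, $K=\tilde U_\alpha^{1/2}\vee(1/\delta)$ and $N=n\vee D\ge2$. The tuning parameter and the rate in \cite{wang} are
\begin{align}
 \tau_2&=\frac{2c_2K}{nD}\bigl(\gamma^{1/2}+\log^{3/2}N\bigr),\label{tuning}\\
 \mathcal{R}&=\frac{\rank(\bM_\star)}{nDp_{\min}^2}
 \Bigl\{\alpha^2+\frac{\tilde U_\alpha\vee1/\delta^2}{\tilde L_\alpha^2}\Bigr\}\bigl(\gamma+\log^3N\bigr).\notag
\end{align}

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A4}, let $\tau_2$ be given by \eqref{tuning} with $c_2\ge6000$. With probability at least $1-4/(n+D)$, for every $\tau_1\ge0$ and every $\wh\bM$ satisfying \eqref{estimator},
\begin{equation}\label{general}
 \frac1{nD}\norm{\wh\bM-\bM_\star}_F^2+\frac{8\tau_1}{\tilde L_\alpha p_{\min}}\norm{\bA(\wh\bX-\bX_\star)}_F^2\le512\,c_2^2\,\mathcal{R}.
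\end{equation}
If moreover $nD\sigma_{\min}^2(\bA)\,\tau_1\le c_1\tilde L_\alpha p_{\min}$ for some $c_1>0$, then, with $c=512(1+8c_1)c_2^2$,
\begin{equation}\label{original}
 \Bigl\{\frac1{nD}+\frac{8\tau_1}{\tilde L_\alpha p_{\min}}\sigma_{\min}^2(\bA)\Bigr\}\norm{\wh\bX-\bX_\star}_F^2
 +\frac1{nD}\norm{\wh\bZ-\bZ_\star}_F^2\le c\,\mathcal{R}.
\end{equation}
\end{theorem}

Inequality \eqref{original} is the conclusion of \cite[Theorem 2]{wang}, with the same tuning, the same probability and the same dependence on every parameter. The numerical constants are not optimized.

Inequality \eqref{general} puts no upper limit on $\tau_1$. If $\bA$ has at least $n$ rows, then $\norm{\bA\bT}_F\ge\sigma_{\min}(\bA)\norm{\bT}_F$, so \eqref{original} holds for all $\tau_1\ge0$ with $c=512c_2^2$. This lower bound on $\norm{\bA\bT}_F$ can fail when $\bA$ has fewer rows, and our proof of Theorem~\ref{T1} does not use it.

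\section{An Example}\label{sec:example}

We now examine the unconstrained minimizer. The next theorem shows that it can violate \eqref{original} even when no entry is missing.

\begin{theorem}\label{T2}
Fix any $c_2>0$, and let $\tau_2$ be given by \eqref{tuning}. For $n=2\cdot8^k$, there is a model with one feature and $n$ Bernoulli tasks that has the following properties.
\begin{enumerate}
\item Assumptions \ref{A1}--\ref{A4} hold with $\alpha=\delta=\zeta=p_{\min}=1$, $\gamma=n+1$ and fixed $L_\alpha,U_\alpha$. Moreover, $\mathcal{R}=O(n^{-1/3})$.
\item For all large $k$, every $\tau_1\ge0$ and every realization of the data, each minimizer of $\mathcal{L}$ over $\mathbb{R}^{n\times D}$ satisfies $(nD)^{-1}\norm{\wh\bZ-\bZ_\star}_F^2\ge c'n^{-1/6}$, where $c'>0$ depends only on $c_2$.
\end{enumerate}
\end{theorem}

Hence no choice of $c,c_1,c_2$ makes \eqref{original} true without the box, even if these constants may depend on $\alpha,\delta,\zeta,p_{\min},L_\alpha$ and $U_\alpha$. In the example, making a small fraction of the entries very large lowers the nuclear norm by a fixed proportion. The logistic loss grows only linearly and does not prevent this.

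\section{Conclusion}

We derived the statistical guarantee for TMCC from one sampling inequality and one operator norm estimate, both proved in full. Keeping the nuclear norm inside the supremum removes the need for peeling and for Talagrand's inequality. We also showed that the entrywise bound used in the original proof has to be part of the statement.

\appendix
\numberwithin{equation}{section}

\section*{Appendix}
The proofs are arranged in four sections:
\begin{itemize}
\item Section \ref{SA} records the standard facts that we use;
\item Section \ref{SB} proves Theorem \ref{T1};
\item Section \ref{SC} proves Theorem \ref{T2}, which is not needed for Theorem \ref{T1};
\item Section \ref{SD} proves the sampling inequality and the operator norm estimate.
\end{itemize}

\section{PRELIMINARY}\label{SA}

Throughout, $\Lambda=2400(\gamma^{1/2}+\log^{3/2}N)$. We use the duality bound $\langle\bS,\bT\rangle\le\norm{\bS}\norm{\bT}_\star$ and the inequalities $\norm{\bT}_\infty\le\norm{\bT}_\star\le\sum_{i,j}|t_{ij}|$.

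Mirsky's inequality \cite{mirsky} states that $\norm{\bS+\bT}_\star\ge\sum_i|\sigma_i(\bS)-\sigma_i(\bT)|$ for any two matrices of the same size. If $\bS$ has rank $\rho$, the right side is at least $\norm{\bS}_\star+\norm{\bT}_\star-2\sum_{i\le\rho}\sigma_i(\bT)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{mirsky}
 \norm{\bS}_\star+\norm{\bT}_\star-\norm{\bS+\bT}_\star\le2\sqrt{\rank(\bS)}\,\norm{\bT}_F .
\end{equation}

Finally, the unit sphere of $\mathbb{R}^\ell$ has a $1/4$-net $\mathcal{N}$ with at most $9^\ell$ points, and every $\ell\times\ell$ matrix $\bG$ satisfies $\norm{\bG}\le2\max_{u,v\in\mathcal{N}}|u\trans\bG v|$; see \cite[Sections 4.2 and 4.4]{vershynin}.

\section{PROOF OF THEOREM \ref{T1}}\label{SB}

\begin{proof}
Let $\xi_{ij}=o_{ij}-g_j'(m_{\star,ij})$ and $\bE=(r_{ij}\xi_{ij})$. Each $\xi_{ij}$ has mean zero. For $j>d$ and $|t|\le\delta$, Assumptions \ref{A2} and \ref{A3} give
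\[
 \log\E\exp(t\xi_{ij})=g_j(m_{\star,ij}+t)-g_j(m_{\star,ij})-tg_j'(m_{\star,ij})\le\tilde U_\alpha t^2/2 .
\]
For $j\le d$, the same upper bound holds by Assumption~\ref{A4}. Taking $t=\pm1/K$, we get $\E\cosh(\xi_{ij}/K)\le e^{1/2}<2$. For even $k\ge2$ we have $\cosh x\ge1+x^k/k!$, and hence $\E(r_{ij}\xi_{ij}/K)^k\le\pi_{ij}\,k!$. Thus Lemma~\ref{L2} applies to $\bE/K$. Together with Lemma~\ref{L1}, it shows that $\norm{\bE}\le K\Lambda$ and \eqref{sampling} both hold, except with probability at most $N^{-3}+N^{-1}\le4/(n+D)$. We work on this event.

Put
\[
 \bDelta=\wh\bM-\bM_\star,\qquad \rho=\rank(\bM_\star),\qquad \lambda=nD\tau_2,\qquad \kappa=\tilde L_\alpha\wedge(K/\alpha).
\]
Then $\lambda\ge5K\Lambda$ and $\kappa\norm{\bDelta}_\infty\le2K$. Every $g_j''$ is at least $\kappa$ on $[-\alpha,\alpha]$, and $\bB=\bA\bX_\star$. So \eqref{estimator} and Taylor's theorem yield
\[
 \frac\kappa2\sum_{i,j}r_{ij}\Delta_{ij}^2+nD\tau_1\norm{\bA(\wh\bX-\bX_\star)}_F^2
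 \le\langle\bE,\bDelta\rangle+\lambda\bigl(\norm{\bM_\star}_\star-\norm{\wh\bM}_\star\bigr).
\]
Here $\langle\bE,\bDelta\rangle\le K\Lambda\norm{\bDelta}_\star$. By \eqref{sampling}, replacing $r_{ij}$ with $\pi_{ij}$ increases the left side by at most $4K\Lambda\norm{\bDelta}_\star$. Define
\[
 Q=\norm{\bDelta}_F^2+\frac{2nD\tau_1}{\kappa p_{\min}}\norm{\bA(\wh\bX-\bX_\star)}_F^2 .
\]
Using $\pi_{ij}\ge p_{\min}$, $5K\Lambda\le\lambda$ and then \eqref{mirsky}, we obtain
\[
 \frac{\kappa p_{\min}}2\,Q\le\lambda\bigl(\norm{\bDelta}_\star+\norm{\bM_\star}_\star-\norm{\wh\bM}_\star\bigr)
 \le2\lambda\sqrt\rho\,\norm{\bDelta}_F\le2\lambda\sqrt{\rho Q}.
\]
Since $\lambda^2\le8c_2^2K^2(\gamma+\log^3N)$ and $K/\kappa=\alpha\vee(K/\tilde L_\alpha)$, it follows that
\[
 Q\le\frac{16\lambda^2\rho}{\kappa^2p_{\min}^2}\le128\,c_2^2\,nD\,\mathcal{R}.
\]
As $\kappa\le\tilde L_\alpha$, the left side of \eqref{general} is at most $4Q/(nD)$, which proves \eqref{general}. Under the stated condition on $\tau_1$, the left side of \eqref{original} is at most $(1+8c_1)\norm{\bDelta}_F^2/(nD)$, so \eqref{original} follows from \eqref{general}.
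\end{proof}

\section{PROOF OF THEOREM \ref{T2}}\label{SC}

\begin{proof}
Let $b=2^k$, so that $n=2b^3$. The matrix
\[
 \bOmega=\frac12\begin{pmatrix}-1&-1&-1&-1\\1&-1&-1&1\\1&1&-1&-1\\1&-1&1&-1\end{pmatrix}
\]
is orthogonal and satisfies $\bOmega+\bOmega\trans=-\bI$, whence $\bOmega^2=\bOmega\trans$. Therefore $\bP=\bOmega^{\otimes k}$ is an orthogonal matrix of order $b^2$, and all entries of $\bP$ and $\bP^2$ are $\pm1/b$. Let $\bJ$ be the $b\times b$ matrix of ones. For $\theta\in\{0,1\}$, define the $n\times n$ matrix
\[
 \bZ_\theta=b\begin{pmatrix}\bP^2&\bP\\\bP&\theta\bI\end{pmatrix}\otimes\bJ
 =b\left\{\begin{pmatrix}\bP&\bzero\\\bzero&\bI\end{pmatrix}
 \begin{pmatrix}\bI&\bI\\\bI&\theta\bI\end{pmatrix}
 \begin{pmatrix}\bP&\bzero\\\bzero&\bI\end{pmatrix}\right\}\otimes\bJ .
\]
The nuclear norm of $\bigl(\begin{smallmatrix}1&1\\1&\theta\end{smallmatrix}\bigr)$ is $\sqrt5$ for $\theta=0$ and $2$ for $\theta=1$. Thus
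\[
 \norm{\bZ_0}_\infty=1,\qquad\rank(\bZ_0)=2b^2,\qquad\norm{\bZ_0}_\star=\sqrt5\,b^4,\qquad\norm{\bZ_1}_\star=2b^4 .
\]
Moreover, $\bZ_1-\bZ_0$ has $b^4$ nonzero entries, each equal to $b$.

Take $\bZ_\star=\bZ_0$ and Bernoulli responses, for which $g(z)=\log(1+e^z)$. Take a single noiseless feature $\bX=\bX_\star=\bzero$, any $\bA$, $\bB=\bzero$, and all $\pi_{ij}=1$. The first claim holds with $L_\alpha=g''(2)$ and $U_\alpha=1/4$. Also $K=1$, and $\lambda=nD\tau_2\sim2\sqrt2\,c_2b^{3/2}$ as $k\to\infty$.

The objective is continuous and coercive, so it has a minimizer. Any minimizer has $\wh\bX=\bzero$, since replacing a nonzero feature column by zero lowers the squared loss and raises neither penalty. Hence $\wh\bZ$ minimizes $F(\bZ)=f(\bZ)+\lambda\norm{\bZ}_\star$, where $f(\bZ)=\sum_{i,j}\{g(z_{ij})-y_{ij}z_{ij}\}$. Each summand of $f$ is $1$-Lipschitz, so
\begin{equation}\label{gain}
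 F(\bZ_0)-F(\wh\bZ)\ge F(\bZ_0)-F(\bZ_1)\ge(\sqrt5-2)\lambda b^4-b^5 .
\end{equation}
On the other hand, first-order optimality gives $\norm{\nabla f(\wh\bZ)}\le\lambda$, and $g''\le1/4$ everywhere. With $\bDelta=\wh\bZ-\bZ_0$, Taylor's theorem at $\wh\bZ$ and \eqref{mirsky} give
\begin{align*}
 F(\bZ_0)-F(\wh\bZ)&\le\tfrac18\norm{\bDelta}_F^2+\lambda\bigl(\norm{\bDelta}_\star+\norm{\bZ_0}_\star-\norm{\wh\bZ}_\star\bigr)\\
 &\le\tfrac18\norm{\bDelta}_F^2+2\sqrt2\,\lambda b\norm{\bDelta}_F
 \le\norm{\bDelta}_F^2+4\lambda^2b^2 .
\end{align*}
Comparing with \eqref{gain}, we find $\norm{\bDelta}_F^2\ge(\sqrt5-2)\lambda b^4-b^5-4\lambda^2b^2$. The first term has order $b^{11/2}$ and the other two are $O(b^5)$. Dividing by $nD\sim4b^6$ proves the second claim.
\end{proof}

\section{AUXILIARY LEMMAS}\label{SD}

Both lemmas use only the bound $\gamma$ on the row and column sums of $(\pi_{ij})$. The first relies on the second.

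\begin{lemma}\label{L1}
With probability at least $1-1/N$, inequality \eqref{sampling} holds for all $\bT\in\mathbb{R}^{n\times D}$.
\end{lemma}

\begin{proof}
All suprema below are over matrices with entries in $[-1,1]$. Define
\[
 V=\sup_{\bT}\Bigl\{\sum_{i,j}(\pi_{ij}-r_{ij})t_{ij}^2-2\Lambda\norm{\bT}_\star\Bigr\}.
\]
The choice $\bT=\bzero$ shows that $V\ge0$. Let $\bR'$ be an independent copy of $\bR=(r_{ij})$, and put $\bW=\bR'-\bR$. The entries $w_{ij}$ are independent and symmetric, with $\E w_{ij}^k\le2\pi_{ij}$ for even $k\ge2$. By Jensen's inequality,
\[
 \E V\le\E\sup_{\bT}\Bigl\{\sum_{i,j}w_{ij}t_{ij}^2-2\Lambda\norm{\bT}_\star\Bigr\}.
\]

We replace $w_{ij}t_{ij}^2$ by $2w_{ij}t_{ij}$, one index at a time, and check that the expectation does not decrease. Condition on $a=|w_{ij}|$ and on the other entries of $\bW$. Let $\Phi(\bT)$ collect all the other terms, including $-2\Lambda\norm{\bT}_\star$. The average over the sign of $w_{ij}$ is
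\[
 \frac12\sup_{\bS,\bT}\bigl\{\Phi(\bS)+\Phi(\bT)+a(s_{ij}^2-t_{ij}^2)\bigr\}
 \le\frac12\sup_{\bS,\bT}\bigl\{\Phi(\bS)+\Phi(\bT)+2a|s_{ij}-t_{ij}|\bigr\}.
\]
Since $\bS$ and $\bT$ can be exchanged, the right side is unchanged if the absolute value is removed. It then equals the average of $\sup_{\bT}\{\Phi(\bT)+2w_{ij}t_{ij}\}$ over the sign of $w_{ij}$, as required.

After all replacements, duality, the bound $\norm{\bT}_\star\le N^2$ and Lemma~\ref{L2} give
\[
 \E V\le2\,\E\sup_{\bT}\bigl\{\langle\bW,\bT\rangle-\Lambda\norm{\bT}_\star\bigr\}
 \le2N^2\,\E(\norm{\bW}-\Lambda)_+\le2\Lambda/N .
\]
By Markov's inequality, $V\le2\Lambda$ with probability at least $1-1/N$. On this event, if $\norm{\bT}_\infty=1$, then $\norm{\bT}_\star\ge1$ and
\[
 \sum_{i,j}(\pi_{ij}-r_{ij})t_{ij}^2\le2\Lambda\norm{\bT}_\star+2\Lambda\le4\Lambda\norm{\bT}_\star .
\]
Both sides of \eqref{sampling} are homogeneous of degree two, so it holds for every $\bT$.
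\end{proof}

The proof of the next lemma is the comparison argument of \cite[Section 2]{bandeira}, with a matrix of random signs as the reference.

\begin{lemma}\label{L2}
Let $\bW\in\mathbb{R}^{n\times D}$ have independent, mean zero entries with $\E w_{ij}^k\le\pi_{ij}\,k!$ for all even $k\ge2$. Then
\[
 \mathbb{P}(\norm{\bW}>\Lambda)\le N^{-3}\qquad\text{and}\qquad\E(\norm{\bW}-\Lambda)_+\le\Lambda N^{-3}.
\]
\end{lemma}

\begin{proof}
Let $q=\lceil2\log N\rceil\le4\log N$. Both claims follow once we show $\E(\norm{\bW}/\Lambda)^{2q}\le N^{-3}$. Let $\bW'$ be an independent copy of $\bW$, and put $\bH=(\bW-\bW')/(4q)$. Its entries are independent and symmetric, and
\[
 \E h_{ij}^k\le\frac{\pi_{ij}\,k!}{(2q)^k}\le\frac{\pi_{ij}}{q^2}\le1\qquad\text{for }k=2,4,\ldots,2q .
\]
By Jensen's inequality, $\E\norm{\bW}^{2q}\le(4q)^{2q}\,\E\tr\{(\bH\bH\trans)^q\}$.

Expand the trace as a sum over closed walks $i_1,j_1,\ldots,i_q,j_q,i_1$ that alternate between rows and columns. Call a walk \emph{even} if it uses each edge an even number of times. The other walks contribute zero to the expectation. The \emph{shape} of a walk records which of its row indices coincide and which of its column indices coincide. An even shape $s$ has at most $q$ distinct edges, and hence has $v(s)+1$ distinct vertices with $v(s)\le q$.

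For each of the $v(s)$ edges by which the walk first reaches a new vertex, bound the corresponding moment by $\pi_{ij}/q^2$. Bound the moments of the other edges by $1$. Now sum over the labels of the vertices in reverse order of appearance. Each vertex except the first contributes a factor of at most $\nu=\gamma/q^2$. Summing over all even shapes, we get
\[
 \E\tr\{(\bH\bH\trans)^q\}\le N\sum_s\nu^{v(s)} .
\]

To bound the last sum, let $\bG$ be an $\ell\times\ell$ matrix of independent uniform signs, where $\ell=\lceil\nu\rceil+q$. In the same expansion for $\bG$, every even walk contributes $1$, and there are at least $\ell(\ell-q)^{v(s)}\ge\ell\nu^{v(s)}$ walks of shape $s$. Therefore
\[
 \sum_s\nu^{v(s)}\le\ell^{-1}\,\E\tr\{(\bG\bG\trans)^q\}\le\E\norm{\bG}^{2q}.
\]
For unit vectors $x$ and $y$, expanding the power and comparing each sign with a standard Gaussian variable gives $\E(x\trans\bG y)^{2\ell}\le(2\ell-1)!!\le\ell^\ell$. The net of Section~\ref{SA} then yields $\E\norm{\bG}^{2\ell}\le4^\ell\,81^\ell\,\ell^\ell=(18\sqrt\ell)^{2\ell}$. As $q\le\ell$, we have $\E\norm{\bG}^{2q}\le(18\sqrt\ell)^{2q}$.

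Altogether, $\E\norm{\bW}^{2q}\le N(72q\sqrt\ell)^{2q}$. Finally,
\[
 72q\sqrt\ell\le72(\gamma+2q^3)^{1/2}\le864\bigl(\gamma^{1/2}+\log^{3/2}N\bigr)\le\Lambda/e,
\]
so $\E(\norm{\bW}/\Lambda)^{2q}\le Ne^{-2q}\le N^{-3}$.
\end{proof}

\end{document}
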